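# Domain Mismatch and Unit Size in Unsupervised Speech Recognition: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised speech recognition (UASR) must often learn from speech and text that come from different domains. Syllable-level systems have been reported to cope comparatively well with domain shift, but existing guarantees assume matched data and give no reason to prefer one unit to another. We ask how the tolerable amount of out-of-domain text depends on the size of the unit, and answer exactly for languages with a random lexicon. With $K$ units and statistics of order $n$, only words with probability between $K^{-n}$ and $K^{-1}$ contribute to robustness. We derive the limiting minimax error at every level of mismatch from the mass of these words. Positional unigram and skipgram matching, optimized over one-to-one maps, attains this error for $n=2$. Under Zipf's law with $W$ words, the most robust inventory for pairwise statistics has about $\sqrt W$ units. It tolerates up to 50% out-of-domain text, whereas the worst-case tolerance of single phones and of whole words tends to zero.

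## 1 Introduction

A UASR system maps speech units to text units by making its output resemble an unpaired text corpus (Baevski et al., 2021). For a low-resource language, that corpus is whatever text can be found. Much of it may concern topics that never come up in the recordings.

SylCipher (Wang et al., 2025) uses syllables as its units, and its last training stage is positional unigram and skipgram matching (PUSM). Its authors report that syllables are more robust to domain shift than characters, but list mismatch as an open challenge. Their later version replaces part of the text by out-of-domain text (Wang et al., 2026). With image captions, the character error rate of PUSM rises from 33.0% to 37.0% when a quarter is replaced, and to 75.6% when half is replaced.

This raises a question: *how much out-of-domain text can be tolerated, and why should the answer favor a unit between the phone and the word?* The guarantee proved for SylCipher does not address it. That guarantee relies on the entropy of the mixed speech and text encodings being at most the text entropy $H(Y)$. This entropy never exceeds $\frac12H(X)+\frac12H(Y)$ plus one bit. The constraint is therefore empty once the speech $X$ has two bits less entropy per sentence than the text.

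We suppose that the two domains share a lexicon and differ in how often they use each word. Frequent words are then too few to identify most units. Rare words are so numerous that a slight change in their frequencies erases their low-order statistics. The words in between are the useful ones, and the unit size decides which words these are.

Our contributions are as follows.

1. We determine the limiting minimax error for every fraction of out-of-domain text and every order of statistics, under general word frequencies (Theorem 1). To our knowledge, this is the first exact error characterization for UASR with non-vanishing domain mismatch.
2. We prove that PUSM over one-to-one maps is asymptotically minimax among all methods based on pairwise statistics. With soft outputs it is minimax up to a constant factor (Theorem 2).
3. We deduce a square-root law for the most robust inventory size under Zipf's law (Corollary 1).

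**Paper organization.** Earlier work is discussed in Section 2 and the model is defined in Section 3. Section 4 states the guarantees, Section 5 applies them to the choice of unit, and Section 6 concludes. Proofs are in the appendices.

## 2 Related work

**Theory of UASR.** Wang et al. (2023a) give spectral conditions under which matched speech and text determine the recognizer, and Wang et al. (2025) build on them. Mariooryad et al. (2022) prove a related identifiability result from bigrams. Yang et al. (2026) bound the recognition error by a sequence-level distance. They assume that the true language model is known and that the positional unigram matrix has full column rank, which requires sentences of length at least $K$. We allow bounded sentence length and a constant, adversarial mismatch, and our upper and lower bounds agree. PUSM is due to Wang et al. (2023b, 2024), and we use the form given by Ni et al. (2025). Lin et al. (2022) observe experimentally that training fails abruptly beyond a certain level of mismatch.

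**Random structures.** Goldwasser et al. (2023) analyze unsupervised translation between random languages, including one model in which the source is a randomly perturbed subgraph of the target. Sharp thresholds are known for matching randomly correlated graphs (Wu et al., 2022). Our upper bound is closest in spirit to the robust asymmetry of random graphs (O'Donnell et al., 2014). Our lower bound needs a weighted form of the fact that a large random set supports a $d$-wise independent distribution (Austrin and Håstad, 2011). We prove it by combining their separating-hyperplane approach with the contraction argument used for $\ell_1$ subspace embeddings (Talagrand, 1990; Cohen and Peng, 2015). The informal idea that mid-frequency words are the informative ones goes back to Luhn (1958), in a different setting.

## 3 UASR with out-of-domain text

**Language.** Let $A$ be a set of $K$ units, also called letters. There are finitely many words. Word $w$ has a length $\ell(w)\in\{1,\dots,\Lambda\}$, a text probability $p(w)>0$ and a spelling $s(w)\in A^{\ell(w)}$. Lengths and probabilities are deterministic. The letters of all spellings are independent and uniform on $A$.

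For a word distribution $v$, a sentence is formed by drawing $L$ independent words from $v$, concatenating their spellings and keeping the first $L$ units. Word boundaries are not marked. Write $P_v$ for the law of this sentence. We fix $\Lambda$ and $L\ge\max(\Lambda,2)$ and let $K\to\infty$.

**Mismatch.** The text is $Y\sim P_p$. The speech has a hidden transcript $Y'\sim P_q$ and is observed as $X_i=\pi^{-1}(Y'_i)$, where $\pi$ is an unknown permutation of $A$. Thus boundaries are known and speech units correspond one-to-one to text units, as in the theory of Wang et al. (2025).

A fixed fraction $\delta\in(0,1)$ of the text's words is out of domain:
$$p=(1-\delta)\,q+\delta\,p_{\rm out}\tag{1}$$
for some word distribution $p_{\rm out}$. We call such a $q$ *admissible*. Equivalently, $(1-\delta)q\le p$. The choice of $q$ may depend on the spellings.

**Learners.** Fix $1\le n\le L$. An *order-$n$ learner* receives the lexicon, $p$, and the exact joint law of every set of at most $n$ positions of $X$. It returns a possibly random map $\hat\pi:A\to A$. PUSM has order 2, and order $L$ includes every method. Define
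$$\operatorname{err}(\hat\pi)=\frac{\#\{a:\hat\pi(a)\ne\pi(a)\}}{K},\qquad R_n(\delta)=\inf_{\text{order-}n\text{ learners}}\ \sup_{\pi,\ q\text{ admissible}}\mathbb E\operatorname{err}(\hat\pi).$$
The expectation is over the learner's randomness, so $R_n(\delta)$ is a function of the lexicon. The quantity $\operatorname{err}$ is the expected unit error rate on a new random word. It measures generalization to unseen words, which is a main motivation for syllable units.

Throughout, $o(1)$ denotes a quantity that tends to zero in probability over the lexicon, uniformly in $\pi$, in admissible $q$, and in any maps and sets under discussion.

## 4 The visible band: exact limits under mismatch

### 4.1 The minimax error

Put $d(w)=\min(n,\ell(w))$ and $\theta=\log^2K$. We call a word

- **frequent** if $p(w)\ge\theta/K$;
- **visible** if $\theta K^{-d(w)}\le p(w)\le 1/(\theta K)$;
- **rare** if $p(w)\le K^{-d(w)}/\theta$;
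- **borderline** otherwise.

**Assumption 1.** Let $\alpha(w)=-\log p(w)/\log K$. For $w\sim p$, the pair $(\ell(w),\alpha(w))$ converges in distribution on $\{1,\dots,\Lambda\}\times[0,\infty]$. The limit has no mass where $\alpha=1$ or $\alpha=\min(n,\ell)$.

Under this assumption the borderline words have vanishing mass. The mass of the visible words of length $\ell$ converges to
$$m_{n,\ell}=\lim_{K\to\infty}\ p\{w:\ \ell(w)=\ell,\ K^{-\min(n,\ell)}<p(w)<K^{-1}\}.$$
Define
$$m_n=\sum_\ell m_{n,\ell},\qquad \Phi(x)=\sum_\ell m_{n,\ell}\bigl(1-(1-x)^\ell\bigr),\qquad e_n(\delta)=\max\{x\in[0,1]:\Phi(x)\le\delta\}.$$

**Theorem 1.** *Under Assumption 1, $R_n(\delta)\to e_n(\delta)$ in probability for every $\delta\in(0,1)$.*

The limiting error is below 1 exactly when $\delta<m_n$, so we call $m_n$ the *tolerance*. If all words have length $\ell$ and $\delta<m_n$, then
$$e_n(\delta)=1-\left(1-\frac{\delta}{m_n}\right)^{1/\ell}.\tag{2}$$

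The quantity $\Phi(x)$ is the mass of the visible words that touch a given fraction $x$ of the units. In the worst speech domain these words are absent, and the rare words are slightly reweighted. The affected units then become exactly interchangeable in all statistics of order $n$.

**An optimal learner.** For $2\le j\le\min(n,\Lambda)$, let $D_j$ be the set of subsequences $s(w)_J$, where $w$ is visible, $d(w)=j$ and $J$ is a set of $j$ positions in $w$. The limit in Theorem 1 is attained by any permutation that maximizes the dictionary score
$$\sum_{j}\ \sum_{I\subseteq\{1,\dots,L\},\,|I|=j}\Pr\bigl(\hat\pi(X_I)\in D_j\bigr).\tag{3}$$
This learner does not need to know $\delta$.

### 4.2 Optimality of PUSM

For $Z=X$ or $Y$, let $u_i^Z$ be the law of $Z_i$, written as a row vector. Let $B_k^Z$ be the law of $(Z_i,Z_{i+k})$ averaged over $i$, written as a matrix. For a row-stochastic matrix $G$ and a maximal skip $1\le k_0<L$, the PUSM loss is
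$$\mathcal L(G)=\sum_{i=1}^L\|u_i^XG-u_i^Y\|_1+\sum_{k=1}^{k_0}\|G^\top B_k^XG-B_k^Y\|_1,$$
with entrywise norms. It uses neither the lexicon nor $\delta$.

**Theorem 2.** *Suppose Assumption 1 holds with $n=2$.*

*(i) Every minimizer of $\mathcal L$ over permutation matrices has error at most $e_2(\delta)+o(1)$. Moreover, the visible words that it misspells have total speech probability $o(1)$.*

*(ii) If $m_2>0$, every minimizer over row-stochastic matrices, decoded by row-wise argmax, has error at most $5L^3\delta/m_2+o(1)$.*

Since $\Phi(x)\le\Lambda m_2x$, we have $e_2(\delta)\ge\min\{1,\delta/(\Lambda m_2)\}$. Part (ii) is therefore optimal up to a factor that depends only on $L$ and $\Lambda$.

## 5 Consequences for the choice of unit

We now tokenize one language in several ways. It has $W$ words, each a uniformly random string of $N$ phones from a fixed set of $c\ge2$ phones. Suppose $c^N=W^{\beta+o(1)}$ for a fixed $\beta\ge1$. Cutting each word into $\ell$ equal blocks gives the model of Section 3 with
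$$K=W^{\kappa+o(1)},\qquad \kappa=\beta/\ell.$$
We take $N$ to be a multiple of each $\ell$ considered.

**Corollary 1.** *Let the $j$-th word have text probability proportional to $j^{-z}$.*

*(a) If $z=1$, then $m_n=(\min(n\kappa,1)-\kappa)_+$. In particular, $m_2=\min(\kappa,1-\kappa)$ for $\kappa\le1$. For each $\delta<1/2$, the resulting expression for $e_2(\delta)$ has its unique minimum over $\kappa$ at $\kappa=1/2$.*

*(b) If $0\le z<1$, then $m_2=0$ for $\kappa<1/2$ or $\kappa>1$, and $m_2=1$ for $1/2<\kappa<1$. In the latter range, PUSM over permutations misspells a spoken word with probability $o(1)$, for every $\delta<1$.*

*(c) Let $0\le z\le1$ and use single phones as units. For every $\delta>0$, with probability tending to one, some admissible speech domain makes every pair of positions exactly uniform. No order-2 learner then does better than guessing in the worst case.*

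Table 1 evaluates part (a) for one value of $\beta$.

| Units per word $\ell$ | 1 | 2 | 3 | **4** | 6 | 8 | 10 |
|---|---|---|---|---|---|---|---|
| Inventory exponent $\kappa$ | 2 | 1 | 2/3 | **1/2** | 1/3 | 1/4 | 1/5 |
| Tolerance $m_2$ | 0 | 0 | 1/3 | **1/2** | 1/3 | 1/4 | 1/5 |
| Error at $\delta=0.2$ | 1 | 1 | 0.26 | **0.12** | 0.14 | 0.18 | 1 |
| Error at $\delta=0.3$ | 1 | 1 | 0.54 | **0.20** | 0.32 | 1 | 1 |

*Table 1: Limiting minimax error of pairwise learners under Zipf's law with $\beta=2$, computed from Theorem 1.*

**Intermediate units are the most robust.** Under Zipf's law, the same inventory size $K\approx\sqrt W$ is best at every mismatch level below one half. For $W=200{,}000$ this is about 450 units. That is the order of magnitude of a syllable inventory, although an asymptotic law cannot predict the exact number.

**Large and small units fail for different reasons.** Under Zipf's law, even a learner that sees the entire speech distribution has tolerance only $(1-\kappa)_+$. No objective can remove this cost of large units. The cost of small units comes from using low-order statistics. For $n\ge2$, the best tolerance is $1-1/n$, reached at $K\approx W^{1/n}$.

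## 6 Conclusion

For a random lexicon, robustness to out-of-domain text is determined by one band of word frequencies. Its upper edge is set by the inventory size, and its lower edge also depends on the order of the statistics. PUSM makes optimal use of this band. Under Zipf's law, the band for pairwise statistics is heaviest when the inventory size is the square root of the lexicon size.

**Limitations.** The model has uniform spellings and independent words. It omits phonotactics and syntax shared across domains, which can help real phone-level and word-level systems. We assume noiseless units, exact statistics and global optimization, and we report no experiments. The mismatch is worst-case, and the error terms in our proofs decay slowly. The error counts unit types, so it gives no guarantee for frequent words, which use few types but can account for much of running speech. The exact error of PUSM with soft outputs remains open.

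## Appendix A: Proof of Theorem 1

Implicit constants may depend on $L$, $\Lambda$ and $\delta$. Let $A_0$ be the set of units that occur in frequent words. There are at most $K/\theta$ frequent words, so $|A_0|\le\Lambda K/\theta$. Call a word *light* if it is visible or rare. Every light word has $p(w)\le1/(\theta K)$.

We use three lemmas.

**Lemma 1 (concentration).** *Fix a set $\mathcal S$ of light words and a family of at most $(K+1)^K$ functions $F(w,u)\in[0,1]$ of a word and a spelling. Then*
$$\mathbb E\max_F\Bigl|\sum_{w\in\mathcal S}p(w)\bigl(F(w,s(w))-\mathbb EF(w,s(w))\bigr)\Bigr|=O\bigl((\log K)^{-1/2}\bigr).$$

*Proof.* By Hoeffding's lemma, each sum is sub-Gaussian with variance proxy $\frac14\sum_{w\in\mathcal S}p(w)^2\le1/(4\theta K)$. The expected maximum is therefore at most $\sqrt{\log(2(K+1)^K)/(2\theta K)}$. ∎

For $U\subseteq A$, let $\mathcal V[U]$ be the set of visible words with a letter in $U$. Lemma 1 gives, uniformly in $U$,
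$$p(\mathcal V[U])=\Phi(|U|/K)+o(1),\qquad p\{\text{light words with a letter in }U\}\le\Lambda|U|/K+o(1).\tag{4}$$
By uniformity, $U$ may depend on the lexicon.

**Lemma 2 (rare words can be flattened).** *For each $\ell$ there are weights $0\le v(w)\le p(w)$ on the rare words of length $\ell$, with $\sum_w(p(w)-v(w))=o(1)$, such that every marginal of $\sum_wv(w)\mathbf 1_{s(w)}$ on at most $\min(n,\ell)$ coordinates is exactly a multiple of the uniform distribution.*

Here $\mathbf 1_u$ is the point mass at $u$. The proof is in Appendix C.

A *window* is a set $I$ of $j$ sentence positions, with $2\le j\le\min(n,\Lambda)$. Given the words of a spoken sentence and a map $\sigma$ on $A$, the window is

- *frequent* if all its letters come from frequent words;
- *$\sigma$-intact* if it lies inside one occurrence of a visible word $w$ with $d(w)=j$, and $\sigma$ fixes every letter in the window;
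- a *$\sigma$-accident* if $\sigma(Y'_I)\in D_j$ but the window is neither frequent nor $\sigma$-intact.

Let $\Delta$ be the largest number of strings in any $D_j$ that share prescribed values on $j-1$ prescribed coordinates.

**Lemma 3 (accidents are negligible).** *We have $\mathbb E\Delta=O(K/\theta)$. For each window:*

*(a) The probability of a $\sigma$-accident is $o(1)$, uniformly over permutations $\sigma$.*

*(b) Let $n=2$, and let $G\ge0$ have row sums at most $1$ and column sums at most $\sqrt\theta$. Draw $\sigma:A\to A\cup\{\bot\}$ independently of the sentence, with independent values and $\Pr(\sigma(a)=b)=G(a,b)$. Then the probability of a $\sigma$-accident is $o(1)$, uniformly in $G$.*

The proof is in Appendix D.

*Proof of Theorem 1.* We prove (i) that no learner beats $e_n(\delta)$, and (ii) that maximizing (3) attains it.

**(i) Lower bound.** Fix $0<x<e_n(\delta)$. The function $\Phi$ is either zero or strictly increasing, so $\Phi(x)<\delta$. For large $K$, choose $U\subseteq A\setminus A_0$ of size $\lfloor xK\rfloor$. Define $v\le p$ as follows:

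- $v=p$ on frequent words and on visible words outside $\mathcal V[U]$;
- $v=0$ on $\mathcal V[U]$ and on borderline words;
- $v$ is given by Lemma 2 on rare words.

By (4), the total mass of $v$ is $1-\Phi(x)-o(1)$. This exceeds $1-\delta$ with probability tending to one, and the normalization $q$ of $v$ is then admissible.

Draw a word from $q$ and condition on its length $\ell$. Any set of at most $\min(n,\ell)$ of its letters has a law that is invariant under permutations of $U$. Indeed, the rare words contribute a uniform measure, and the other retained words contain no letter of $U$.

Now condition on all word lengths in a sentence. The words remain independent, and any $n$ positions contain at most $\min(n,\ell)$ letters from a word of length $\ell$. Hence every marginal of $P_q$ of order at most $n$ is invariant under permutations of $U$.

Draw $\pi$ uniformly from these permutations. The learner's input does not depend on $\pi$, so it labels each unit of $U$ correctly with probability at most $1/|U|$. Thus $R_n(\delta)\ge(|U|-1)/K$ with probability tending to one. Let $x\uparrow e_n(\delta)$.

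**(ii) Upper bound.** There is nothing to prove if $e_n(\delta)=1$, so assume $e_n(\delta)<1$. Write a candidate as $\hat\pi=\sigma\circ\pi$. By Lemma 3(a), its score (3) equals
$$h(\sigma|_{A_0})+\sum_I\Pr(I\text{ is }\sigma\text{-intact})+o(1).$$
The first term is the contribution of frequent windows, which depends on $\sigma$ only through its restriction to $A_0$.

Let $\sigma$ maximize the score. Choose a permutation $\tau$ that agrees with $\sigma$ on $A_0$ and is the identity outside $A_0\cup\sigma(A_0)$. It has the same first term and moves only $o(K)$ units. Comparing the two scores, and using (4) with $q\le p/(1-\delta)$, gives
$$\sum_I\Pr(I\text{ is }\sigma\text{-intact})\ \ge\ \sum_I\Pr(I\text{ is }\tau\text{-intact})-o(1)\ \ge\ \sum_I\Pr(I\text{ is id-intact})-o(1).$$
Every $\sigma$-intact window is id-intact. So the probability that some window is id-intact but not $\sigma$-intact is $o(1)$.

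Let $U$ be the set of units moved by $\sigma$. Since $L\ge\Lambda$, such a window exists whenever the first word lies in $\mathcal V[U]$. Therefore
$$q(\mathcal V[U])=o(1).\tag{5}$$
Combining (1), (4) and (5),
$$\Phi(|U|/K)=p(\mathcal V[U])+o(1)\le\delta+o(1).$$
Here $\Phi$ is continuous and strictly increasing, with $\Phi(e_n(\delta))=\delta$. Hence $\operatorname{err}(\hat\pi)=|U|/K\le e_n(\delta)+o(1)$. ∎

## Appendix B: Proof of Theorem 2

Relabel the speech units so that $\pi$ is the identity. For one term of $\mathcal L$, let $M$ be the text distribution and $M'$ the speech distribution. Let $S\le M$ and $S'\le M'$ be the contributions of pairs that lie inside one occurrence of a visible word. For unigram terms put $S=S'=0$. Both measures are supported on $D_2$, and admissibility gives $S'\le(1-\delta)^{-L}S$. By (4), the pairs that touch any set of $o(K)$ units have $S$-mass $o(1)$.

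**(i) Permutations.** We first show that, up to $o(1)$ in $\ell_1$,
$$M=Q+S,\tag{6}$$
where $Q\ge0$ is invariant under permutations of $A\setminus A_0$ and, for pair terms, $Q(D_2\setminus A_0^2)\le\Delta/K$.

Let $\mathcal C$ be the class of all visible words, or all rare words, of one length. Let $J$ be a set of $j$ positions in such a word. Bounding the mean absolute deviation of each cell by its standard deviation gives
$$\mathbb E\Bigl\|\sum_{w\in\mathcal C}p(w)\mathbf 1_{s(w)_J}-p(\mathcal C)\,\mathrm{Unif}(A^j)\Bigr\|_1\le\Bigl(K^j\sum_{w\in\mathcal C}p(w)^2\Bigr)^{1/2}.$$
This is at most $\theta^{-1/2}$ if $j=1$, and also if $j=2$ and the class is rare.

Discard the sentences that contain a borderline word, and split $M$ according to the lengths and classes of the $L$ words. There are boundedly many pieces. Up to a scalar factor at most one, each piece is a one-letter or two-letter measure of a single class, or a product of two one-letter measures.

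The two-letter measures of visible classes sum to $S$. In the other pieces, replace each factor from a light class by its uniform approximation, and call the sum $Q$. Every factor of $Q$ is uniform or supported on letters of $A_0$, which gives the invariance. Every pair piece is supported on $A_0^2$ or has an independent uniform coordinate, which gives the bound $\Delta/K$. This proves (6).

Write $\operatorname{ov}(\mu,\nu)=\sum_a\min(\mu(a),\nu(a))$, so that $\|\mu-\nu\|_1=2-2\operatorname{ov}(\mu,\nu)$ for probability measures. Since $S(A_0^2)=o(1)$ and $\Delta/K=o(1)$, the measures $Q$ and $S$ have disjoint supports up to mass $o(1)$. Writing $\sigma M'$ for the image of $M'$ under $\sigma$, we get
$$\operatorname{ov}(\sigma M',M)=\operatorname{ov}(\sigma M',Q)+\operatorname{ov}(\sigma M',S)+o(1).\tag{7}$$

On $D_2$, the measure $\sigma M'$ comes from frequent windows, accidents and intact windows. The first part is supported on $\sigma(A_0)^2$, which has $S$-mass $o(1)$. The second has mass $o(1)$ by Lemma 3(a). The third is $S'$ restricted to the pairs fixed by $\sigma$. Thus
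$$\operatorname{ov}(\sigma M',S)=\sum_{(a,b):\ \sigma(a)=a,\ \sigma(b)=b}\min\bigl(S'(a,b),S(a,b)\bigr)+o(1).\tag{8}$$

Let $\sigma$ minimize $\mathcal L$, and let $U$ be the set of units it moves. Choose a permutation $\tau$ with $\tau^{-1}=\sigma^{-1}$ on $A_0$ that is the identity outside $A_0\cup\sigma^{-1}(A_0)$. Then $\tau\sigma^{-1}$ fixes $A_0$ pointwise, so $\operatorname{ov}(\tau M',Q)=\operatorname{ov}(\sigma M',Q)$ in every term. Since $\tau$ moves $o(K)$ units, (8) for $\tau$ equals $\operatorname{ov}(S',S)+o(1)$.

By (7) and (8), the inequality $\mathcal L(\sigma)\le\mathcal L(\tau)$ therefore gives
$$\sum_{\text{terms}}\ \sum_{(a,b):\ a\in U\text{ or }b\in U}\min\bigl(S'(a,b),S(a,b)\bigr)=o(1).$$
Now use $\min(S',S)\ge(1-\delta)^LS'$ in the term with skip 1. If the first word lies in $\mathcal V[U]$, one of its adjacent pairs touches $U$. This yields (5), which is the claim about misspelled words. The error bound follows from (5) as in Appendix A.

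**(ii) Soft outputs.** Put $r=\lceil\theta^{3/4}\rceil$. We first show that
$$\sum_{(a,b)\in D_2}x_ay_b=o(1)\tag{9}$$
uniformly over vectors $x,y$ with entries in $[0,1/r]$ and sums at most one.

Such vectors are dominated by mixtures of uniform distributions on $r$-element sets, so it suffices to consider two such sets. For a fixed pair of word positions, the number of visible words whose letters fall in these two sets is binomial with mean at most $r^2/\theta$. For fixed $\gamma>0$ and large $K$, it reaches $\gamma r^2$ with probability at most $(3/(\gamma\theta))^{\gamma r^2}$. Since $r/\log K\to\infty$, a union bound over at most $2^\Lambda K^{2r}$ choices proves (9).

Let $G$ minimize $\mathcal L$, and let $M,M',S,S'$ refer to skip 1. The laws of the speech and text word sequences are within total variation distance $L\delta$. There are fewer than $2L$ terms, so $\mathcal L(G)\le\mathcal L(\mathrm{Id})\le4L^2\delta$. Hence $\hat M=G^\top M'G$ is within total variation distance $2L^2\delta$ of $M$.

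Let $O$ be the set of units $b$ whose column sum in $G$ exceeds $\sqrt\theta$, or for which $G(a,b)>1/r$ for some $a\in A_0$. Then $|O|\le K/\sqrt\theta+r|A_0|=o(K)$. Setting these columns to zero does not change $\hat M$ on pairs that avoid $O$. On the pairs of $D_2$ that avoid $O$, the contributions to $\hat M$ are as follows.

- Frequent windows contribute $o(1)$, by (9).
- Non-frequent windows with two equal letters contribute $o(1)$. Apart from sentences with a borderline word or a repeated light word, their text probability has mean at most $1/K$ over the lexicon. Their speech probability is at most $(1-\delta)^{-L}$ times their text probability.
- On windows with distinct letters, applying the truncated matrix is the same as applying the random map of Lemma 3(b). Accidents contribute $o(1)$, and intact windows contribute at most $G(a,a)G(b,b)S'(a,b)$ to the pair $(a,b)$.

Let $U$ be the set of wrongly decoded units, so that $G(a,a)\le1/2$ for $a\in U$. Let $T$ consist of the pairs in $D_2$ that avoid $O$ and begin in $U$. Then
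$$S(T)-2L^2\delta\ \le\ \hat M(T)\ \le\ \tfrac12S'(T)+o(1)\ \le\ \tfrac12S(T)+\tfrac12L\delta+o(1),$$
so $S(T)\le5L^2\delta+o(1)$.

On the other hand, consider the first two sentence positions and apply Lemma 1 to the first letters of the visible words. This gives $S(T)\ge m_2|U|/(KL)-o(1)$. Hence $|U|/K\le5L^3\delta/m_2+o(1)$. ∎

## Appendix C: Proof of Lemma 2

Put $d=\min(n,\ell)$. All sums over $w$ run over the rare words of length $\ell$, and $t=\sum_wp(w)\le1$. Let $V$ be the span of the functions on $A^\ell$ that depend on at most $d$ coordinates. Write $\langle f\rangle$ for the uniform average of $f$, and put $\|f\|=\langle|f|\rangle$ and $f_+=\max(f,0)$. Define
$$\varepsilon=\sup_{f\in V,\ \|f\|\le1}\Bigl(t\langle f_+\rangle-\sum_wp(w)f_+(s(w))\Bigr)\ \ge0.$$

**Step 1: $\mathbb E\varepsilon\to0$.** Let $\xi_w$ be independent uniform signs. We use two standard facts (Boucheron et al., 2013, Chapter 11). Symmetrization bounds the expected supremum of a centered sum of independent terms by twice that of the randomly signed sum. The contraction principle states that $\mathbb E\sup_y\sum_w\xi_w\varphi(y_w)\le\mathbb E\sup_y\sum_w\xi_wy_w$ for a bounded set of vectors $y$ and a 1-Lipschitz $\varphi$ with $\varphi(0)=0$. With $\varphi(y)=y_+$, they give
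$$\mathbb E\varepsilon\le2\,\mathbb E\sup_{f\in V,\ \|f\|\le1}\sum_w\xi_wp(w)f(s(w)).$$

Let $E_i$ average out coordinate $i$. Every $f\in V$ has the decomposition
$$f=\sum_{|J|\le d}f_J,\qquad f_J=\prod_{i\in J}(\mathrm{Id}-E_i)\prod_{i\notin J}E_i\,f.$$
The function $f_J$ depends only on the coordinates in $J$, and $\|f_J\|\le2^{|J|}\|f\|$. Consequently
$$\mathbb E\varepsilon\le2^{d+1}\sum_{|J|\le d}\mathbb E\max_{a\in A^J}\Bigl|\sum_w\xi_wK^{|J|}p(w)\mathbb 1[s(w)_J=a]\Bigr|.$$

In each inner sum the terms are independent, centered and bounded by $1/\theta$. Their total variance is $K^{|J|}\sum_wp(w)^2\le1/\theta$. By Bernstein's inequality, the expected maximum over at most $K^d$ such sums is $O(\sqrt{\log K/\theta}+\log K/\theta)$, which tends to zero.

**Step 2: separation.** Consider the compact convex set of linear functionals on $V$
$$\mathcal Z=\Bigl\{f\mapsto\sum_wv(w)f(s(w))\ :\ 0\le v\le p\Bigr\}.$$
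Its support function is $f\mapsto\sum_wp(w)f_+(s(w))$. Put $t'=(t-2\varepsilon)_+$. By the separation theorem, the functional $f\mapsto t'\langle f\rangle$ belongs to $\mathcal Z$ provided that
$$t'\langle f\rangle\le\sum_wp(w)f_+(s(w))\qquad\text{for all }f\in V.$$
This is immediate if $t'=0$ or $\langle f\rangle\le0$. Otherwise $\|f\|=2\langle f_+\rangle-\langle f\rangle\le2\langle f_+\rangle$, and so
$$\sum_wp(w)f_+(s(w))\ \ge\ t\langle f_+\rangle-\varepsilon\|f\|\ \ge\ t'\langle f_+\rangle\ \ge\ t'\langle f\rangle.$$

Hence some $0\le v\le p$ satisfies $\sum_wv(w)f(s(w))=t'\langle f\rangle$ for every $f\in V$. Indicator functions show that its marginals are uniform. Taking $f=1$ shows that the lost mass is $t-t'\le2\varepsilon=o(1)$. ∎

## Appendix D: Proof of Lemma 3

**The bound on $\Delta$.** At most $K^j/\theta$ visible words have $d(w)=j$. Fix $j$ word positions and prescribe letters at $j-1$ of them. The number of these words that match is binomial with mean at most $K/\theta$. By the Chernoff bound, it exceeds $2K/\theta$ with probability at most $\exp(-K/(3\theta))$.

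There are polynomially many prescriptions and at most $2^\Lambda$ sets of positions. So $\Delta\le2^{\Lambda+1}K/\theta$ except with superpolynomially small probability. Since $\Delta\le K$ always, $\mathbb E\Delta=O(K/\theta)$.

**Reduction.** We have $q^{\otimes L}\le(1-\delta)^{-L}p^{\otimes L}$, so we may draw the words $w_1,\dots,w_L$ from $p$. A borderline word occurs with probability $o(1)$, and a light word is repeated with probability at most $L^2/(\theta K)$. Discard these sentences.

In any remaining accident, the window contains a letter of a light word $w_i$ that occurs only once. There is also a witness $(w',J)$ with $w'$ visible, $d(w')=j$ and $\sigma(Y'_I)=s(w')_J$. If $w'=w_i$, the positions $J$ of that word cannot be the window itself, because the window would then be intact.

**Decoupling.** Color each word of the lexicon red or blue by an independent fair coin. For a red light word $w$, a candidate spelling $u$ and an index $i$, place $w$, spelled $u$, at index $i$. Let $F_{\sigma,i}(w,u)$ be the probability, over the other $L-1$ words, that they are all blue, that the window contains a letter of $w$, and that the image of the window under $\sigma$ equals either

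1. $s(w')_J$ for some blue visible word $w'$ with $d(w')=j$ and some $J$; or
2. $u_J$ for some set $J$ of $j$ positions of $w$ other than the window itself.

Each remaining accident is counted by one of these events with probability at least $2^{-L-1}$ over the coloring. Therefore, for every map $\sigma:A\to A\cup\{\bot\}$,
$$\Pr(\sigma\text{-accident})\le o(1)+2^{L+1}\,\mathbb E_{\rm colors}\sum_{i=1}^L\ \sum_{w\text{ red, light}}p(w)F_{\sigma,i}(w,s(w)).\tag{10}$$

Condition on the colors and the blue spellings. The functions $F_{\sigma,i}$ are now fixed, and the red spellings are still independent and uniform. By Lemma 1, replacing $F_{\sigma,i}(w,s(w))$ by its average over $u$ changes the inner sum by an amount whose maximum over all $(K+1)^K$ maps has vanishing expectation. It remains to bound these averages.

**Event 2.** For each $J$, at some coordinate a letter of $u$ must equal the image of a letter at a different sentence position. That other letter belongs to a blue word or to another position of $u$, so the two are independent. Event 2 thus has probability at most $2^\Lambda/K$ for every map $\sigma$.

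**Event 1.** Let $\Delta_{\rm blue}\le\Delta$ be defined like $\Delta$ from the blue words only. Pick a window letter belonging to $w$ and condition on all the other letters. At most $\Delta_{\rm blue}$ values of its image produce event 1.

In case (a) this image is uniform, so the probability is at most $\Delta_{\rm blue}/K$.

In case (b) the window has two letters, which coincide with probability $1/K$. When they differ, their images are drawn independently. The bound on the column sums then shows that the probability, averaged over $\sigma$, is at most $(1+\sqrt\theta\,\Delta_{\rm blue})/K$.

These bounds do not depend on the permutation in (a) or on $G$ in (b). Their expectations tend to zero because $\mathbb E\Delta=O(K/\theta)$. Take the supremum in (10), after averaging over $\sigma$ in case (b), and apply Markov's inequality. ∎

## Appendix E: Proof of Corollary 1

**(a)** For $z=1$, the rank $j$ of a random word satisfies $\log j/\log W\Rightarrow\mathrm{Unif}[0,1]$. Hence $\alpha\Rightarrow\mathrm{Unif}[0,1/\kappa]$, and Assumption 1 holds. With $d=\min(n,\ell)$, the interval $(1,d)$ has limiting mass $(\min(d\kappa,1)-\kappa)_+$. Since $\ell\kappa=\beta\ge1$, we may replace $d$ by $n$.

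Fix $\delta<1/2$. The error is 1 unless $\delta<\kappa<1-\delta$. In that range, (2) gives
$$-\beta\log\bigl(1-e_2(\delta)\bigr)=-\kappa\log\Bigl(1-\frac{\delta}{\min(\kappa,1-\kappa)}\Bigr).$$
For $\kappa\le1/2$ the right side is $\sum_{k\ge1}\delta^k/(k\kappa^{k-1})$, which is strictly decreasing. For $\kappa\ge1/2$ it is a product of two positive, strictly increasing functions. The unique minimum is therefore at $\kappa=1/2$.

**(b)** For $z<1$, the ratio $j/W$ converges in distribution to a law on $(0,1]$. So $\alpha\to1/\kappa$ in probability, which gives Assumption 1 and the stated values of $m_2$. When $m_2=1$, the words that are not visible have vanishing mass under $p$, and hence under every admissible $q$. The claim about PUSM follows from Theorem 2(i).

**(c)** Choose $\ell$ so large that $2\kappa<\delta$, and cut the words into $\ell$ blocks. With $n=2$, the rare words have limiting mass $1-2\kappa$ if $z=1$, and 1 if $z<1$. Both exceed $1-\delta$.

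Keep only the rare words, with the weights of Lemma 2, and normalize. The result is admissible with probability tending to one. Under it, any two blocks of a word are independent and uniform. Since different words in a sentence are drawn independently, any two phones of a sentence are independent and uniform too. The input of an order-2 learner is then the same for every permutation of the phones, so its worst-case error is at least $1-1/c$. ∎
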